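\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\begin{document}
\title{Exponentially Many Equilibrium Joining Strategies
for Queues in a Hidden\\ Two-Phase Environment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exponentially Many Equilibrium Joining Strategies}
\institute{}
\maketitle

\begin{abstract}
We count the symmetric equilibria of an M/M/1-type queue in a two-phase random
environment whose customers see the queue length but not the phase. The phases are
assumed to differ both in service rate and in traffic intensity, and strategies are
compared on recurrent queue lengths only. There are at most $2^{w+1}-1$ equilibria,
where $w$ is the gap between the two thresholds of fully informed customers. This
bound is attained for every $w$, under the very condition that Avrachenkov and
Yechiali showed to give threshold structure in the limit of slow transitions. When
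their condition fails, the equilibrium is unique. When it holds and the fast phase is
underloaded, the number of equilibria is bounded uniformly in the reward and the
switching rates. When it holds and the fast phase is overloaded, we find this number
up to a constant factor, for large rewards and small switching rates of fixed ratio.
In that regime, all equilibria are of threshold type only if the switching rates are
exponentially small in the reward, and we give the exact exponent.
\end{abstract}

\section{Introduction}

We consider a first-come first-served single-server queue driven by a two-state
Markov chain. In phase $i=1,2$, customers arrive at rate $\lambda_i$, services end at
rate $\mu_i$, and the phase ends at rate $\eta_i$. All rates are positive unless stated
otherwise, and $\rho_i=\lambda_i/\mu_i$. Service is worth $R$, a unit of time in the
system costs $c_w$, and we put $T=R/c_w$. Each arriving customer makes an irrevocable
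choice between joining and balking.

Avrachenkov and Yechiali \cite{AY2026} study this game under four kinds of
information. In the fully observable (FO) case, customers use a threshold $\bar n_i$
in phase $i$. In the QO case only the queue length is seen, and it also serves as a
signal of the phase. They prove that a QO equilibrium is of threshold type if its
stationary distribution has a monotone likelihood ratio. In the limit
$\eta_1,\eta_2\to0$, this gives the sufficient condition
\begin{equation}\label{eq:AY}
(\mu_1-\mu_2)(\rho_1-\rho_2)\le 0,
\end{equation}
which always holds if $\lambda_1=\lambda_2$. We ask how much of this structure is left
at positive switching rates, and we answer by counting the equilibria.

If $\mu_1=\mu_2$ or $\rho_1=\rho_2$, the utility of joining at a given queue length
does not depend on the strategy of the others. We therefore assume throughout that
$$
\mu_1<\mu_2,\qquad r:=\rho_1/\rho_2\ne1,
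$$
so that \eqref{eq:AY} reads $r>1$. Let $K$ be the number of symmetric equilibria, where
strategies that agree on all recurrent queue lengths are identified. Let
$w=\bar n_2-\bar n_1$. Our results are the following.
\begin{enumerate}
\item We have $1\le K\le 2^{w+1}-1$, and $K=1$ if \eqref{eq:AY} fails
(Proposition~\ref{prop:upper}).
\item For every $w$, the upper bound is attained with $\lambda_1=\lambda_2$ and
$\mu_1$ small. For small $\mu_1$, exponentially many equilibria also occur at
arbitrarily light average load (Proposition~\ref{prop:tight}).
\item If \eqref{eq:AY} holds and $\rho_2<1$, then $K$ is bounded by a function of the
arrival and service rates alone (Proposition~\ref{prop:under}).
\item If \eqref{eq:AY} holds and $\rho_2>1$, we find $K$ up to a constant factor, for
large $T$ and small switching rates of fixed ratio (Proposition~\ref{prop:over}).
Non-threshold equilibria appear once the switching rates reach the order
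$T\rho_2^{-hT}$, with an explicit $h>0$. At rates of order $T^{-2}$ there are
$2^{hT-O(\log T)}$ of them (Corollary~\ref{cor:scale}).
\end{enumerate}
Thus, multiple equilibria occur only under \eqref{eq:AY}. There is no conflict with
\cite{AY2026}, where the limit is taken at a fixed reward. The last item shows how
slow the environment must be for the conclusion drawn from that limit to apply.

In \cite{EconomouKanta2008} the case $\lambda_1=\lambda_2$, $\mu_1=0$ of an unreliable
server is analysed within the class of threshold strategies, and a range of equilibrium
thresholds is found. In \cite{EconomouManou2013} the sign in \eqref{eq:AY} separates
threshold from reverse-threshold behaviour in a clearing system, and the equilibria in
these two classes are determined. Non-threshold equilibria are known for the M/G/1 queue
\cite{AltmanHassin2002} and for queues with unknown service rate and value
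\cite{Debo2014}. Kerner \cite{Kerner2011} computes M/G/1 equilibria one queue length at
a time and shows that they need not be unique. Our examples in
Section~\ref{sec:tight} use a recursion of the same kind, whereas for $\mu_1>0$ each
queue length is also affected by the decisions taken above it. We know of no earlier
tight bound on the number of equilibria in these models. For the general link between
following the crowd and multiplicity, and between avoiding the crowd and uniqueness,
see \cite{HassinHaviv1997,HassinHaviv2003}.

\section{QO case: the posterior odds of the slow phase}

Let $s_i(n)$ be the expected sojourn time of a customer who joins $n$ others in
phase $i$, and let $s(n)=(s_1(n),s_2(n))^\top$. Put
$D=\mu_1\mu_2+\mu_1\eta_2+\mu_2\eta_1$ and $\delta=\mu_1\mu_2/D$. It is shown in
\cite[Sections 2 and 3]{AY2026} that
\begin{equation}\label{eq:s}
s(n)=\sum_{k=0}^nQ^ks(0),\qquad
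\Delta_n:=s_1(n)-s_2(n)=\frac{\mu_2-\mu_1}{D}\sum_{k=0}^n\delta^k,
\end{equation}
where $s_i(0)=(\mu_j+\eta_1+\eta_2)/D$ and $Q$ is the stochastic matrix with
$q_{ij}=\eta_i\mu_j/D$, $j\ne i$. In particular, $0<\Delta_n\le1/\eta_1$. The FO
thresholds are $\bar n_i=\min\{n:s_i(n)>T\}$.

We call the queue length the \emph{level}. For $t>0$, define
$$
\alpha(t)=\frac{t}{1+t},\qquad \beta(t)=\alpha(t/r),\qquad
\sigma_n(t)=s_2(n)+\alpha(t)\Delta_n .
$$
Then $\sigma_n(t)$ is the expected sojourn time at level $n$ when the odds of phase~1
are $t$. It is strictly increasing in $t$. Since $1/\mu_2\le s_i(0)\le1/\mu_1$,
equation \eqref{eq:s} gives
\begin{equation}\label{eq:incr}
1/\mu_2\le\sigma_{n}(t)-\sigma_{n-1}(t)\le1/\mu_1,\qquad n\ge0,
\end{equation}
with $\sigma_{-1}=0$. If $s_2(n)<T<s_1(n)$, let $\omega_n$ be the solution of
$\sigma_n(\omega_n)=T$. By \eqref{eq:incr}, whenever $\omega_n$ and $\omega_{n+1}$ exist,
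\begin{equation}\label{eq:omega}
\frac1{\mu_2\Delta_{n+1}}\le\alpha(\omega_n)-\alpha(\omega_{n+1})
\le\frac1{\mu_1\Delta_{n+1}}.
\end{equation}

No customer joins at level $\bar n_2$. Hence we may take a \emph{strategy} to be a
vector of joining probabilities $a=(a_0,\dots,a_N)$ with $a_n>0$ for $n<N$ and
$a_N=0$. Its \emph{pattern} is $(N,S)$, where $S=\{n:0<a_n<1\}$. It is a
\emph{threshold} strategy if $S\subseteq\{N-1\}$, and a pure one if $S$ is empty. If
$p_{in}$ is the stationary probability of phase $i$ and level $n$ under $a$, an arrival
at level $n$ assigns to phase~1 the odds
$$
z_n=\frac{\lambda_1p_{1n}}{\lambda_2p_{2n}} .
$$
The strategy is an \emph{equilibrium} if
$$
\sigma_n(z_n)\le T\ \ (n<N),\qquad \sigma_n(z_n)=T\ \ (n\in S),\qquad
\sigma_N(z_N)\ge T .
$$
These are the recurrent-class equilibria of \cite{Burnetas2017}. Behaviour at
transient levels does not contribute to $K$.

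We now derive a closed system of equations for the odds. Put
$\theta_i=\eta_i/\lambda_i$. For a positive vector $x$ and $b\in[0,1]$, let
\begin{equation}\label{eq:F}
F_n(x;b)=\frac{\theta_2+\alpha(x_{n-1})/\rho_2+b\,\beta(x_{n+1})}
{\theta_1+(1-\alpha(x_{n-1}))/\rho_1+b\,(1-\beta(x_{n+1}))},
\end{equation}
where the two middle terms are omitted for $n=0$. This function is continuous and
nondecreasing in $x$, and its values lie in a compact subinterval of $(0,\infty)$.
Note that $F_n(x;0)$ does not involve $x_{n+1}$.

Given a strategy $a$, a positive vector $x$ and an interval
$I=\{k,\dots,l\}\subseteq\{0,\dots,N\}$, define the \emph{truncated chain} on the
levels in $I$. It moves like the queue, with two exceptions. If $k>0$, a service
completion at level $k$ keeps the level and redraws the phase, choosing phase~1 with
probability $\alpha(x_{k-1})$. If $l<N$, a joining arrival at level $l$ does the same,
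with probability $\beta(x_{l+1})$. This chain is irreducible. Let $u_n$ and $v_n$ be
its stationary probabilities of $(1,n)$ and $(2,n)$, multiplied by $\lambda_1$ and
$\lambda_2$ respectively.

\begin{lemma}\label{lem:odds}
We have $x_n=F_n(x;a_n)$ for all $n\in I$ if and only if $x_n=u_n/v_n$ for all
$n\in I$. In particular, $z$ is the only positive solution of $z_n=F_n(z;a_n)$,
$0\le n\le N$.
\end{lemma}
\noindent{\bf Proof:}
The stationary distribution satisfies the level-crossing equations
\begin{equation}\label{eq:cross}
a_n(u_n+v_n)=f_n:=u_{n+1}/\rho_1+v_{n+1}/\rho_2,\qquad k\le n<l .
\end{equation}
For any $x$ there are positive numbers $u_n,v_n$, unique up to a common factor, that
satisfy \eqref{eq:cross} and $u_n/v_n=x_n$ on $I$. It suffices to decide when they
satisfy the balance equations. By \eqref{eq:cross}, the flows into $(1,n)$ from
below and from above are
$$
a_{n-1}u_{n-1}=\alpha(x_{n-1})\Bigl(\frac{u_n}{\rho_1}+\frac{v_n}{\rho_2}\Bigr),
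\qquad
\frac{u_{n+1}}{\rho_1}=\beta(x_{n+1})\,a_n(u_n+v_n).
$$
At the ends of $I$, the right-hand sides give the flows due to redrawing. Thus the
balance equation of $(1,n)$ is
$$
\Bigl(\theta_1+\frac1{\rho_1}+a_n\Bigr)u_n=\theta_2v_n
+\alpha(x_{n-1})\Bigl(\frac{u_n}{\rho_1}+\frac{v_n}{\rho_2}\Bigr)
+\beta(x_{n+1})\,a_n(u_n+v_n),
$$
without the terms in $1/\rho_i$ if $n=0$. This is $x_n=F_n(x;a_n)$. By
\eqref{eq:cross} each level is balanced as a whole, so the equation of $(2,n)$
follows from that of $(1,n)$. \hfill$\Box$

\medskip

Let $H^N_n(x)=F_n(x;1)$ for $n<N$, and $H^N_N(x)=F_N(x;0)$. The next lemma is the
standard method of sub- and supersolutions, with uniqueness supplied by
Lemma~\ref{lem:odds}.

\begin{lemma}\label{lem:comp}
Let $P\subseteq\{0,\dots,N\}$. Any positive values on $P$ extend in exactly one way to
a positive vector with $x=H^N(x)$ off $P$. If positive vectors satisfy $x\le y$ on $P$,
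and $x\le H^N(x)$ and $y\ge H^N(y)$ off $P$, then $x\le y$.
\end{lemma}
\noindent{\bf Proof:}
Let $\Phi$ set the coordinates in $P$ to the given values and apply $H^N$ to the
others. This map is continuous and order-preserving, and its range lies in a compact
set of positive vectors. Its iterates from a small constant vector increase to a fixed
point. The fixed point is unique by Lemma~\ref{lem:odds}, applied to each maximal
interval off $P$. For the last claim, prescribe the values of $y$ on $P$. Then
$x\le\Phi(x)$ and $\Phi(y)\le y$, so the iterates from $x$ increase and those from $y$
decrease to the same limit. \hfill$\Box$

\medskip

Take $I=\{m+1,\dots,N\}$ with $m\ge-1$, and let $x$ satisfy the equations of
Lemma~\ref{lem:odds}. Define $f_m$ as in \eqref{eq:cross}. Put $J_{-1}=J_N=0$ and
\begin{equation}\label{eq:J}
J_n=\bigl(\alpha(x_n)-\beta(x_{n+1})\bigr)f_n,\qquad \max\{m,0\}\le n<N .
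\end{equation}
This is the net upward flow in phase~1. By \eqref{eq:cross} and the balance of $(1,n)$,
\begin{align}
J_n&=a_nu_n-u_{n+1}/\rho_1=v_{n+1}/\rho_2-a_nv_n, &&m<n<N,\label{eq:J1}\\
J_n-J_{n-1}&=\theta_2v_n-\theta_1u_n, &&m<n\le N.\label{eq:J2}
\end{align}

\begin{lemma}\label{lem:sign}
Let $z$ be the odds under any strategy, and let $n<N$. If $r>1$, then $z_n>z_{n+1}/r$
and $F_n(z;b)$ is strictly decreasing in $b$. If $r<1$, then $z_n<z_{n+1}/r$ and
$F_n(z;b)$ is strictly increasing in $b$.
\end{lemma}
\noindent{\bf Proof:}
Let $r>1$ and take $m=-1$. By \eqref{eq:J}, $J_n$ has the sign of $z_n-z_{n+1}/r$.
Suppose that $\{k,\dots,l\}$ is a maximal interval in $\{0,\dots,N-1\}$ on which
$J_n\le0$. Then $J_{k-1}\ge0$ and $J_{l+1}\ge0$, so \eqref{eq:J2} gives
$z_k\ge\theta_2/\theta_1\ge z_{l+1}$. But $z_{n+1}\ge rz_n>z_n$ on this interval, a
contradiction. The order of the service rates was not used, so the inequality for
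$r<1$ follows by exchanging the phases. Finally, $F_n(z;b)$ is a weighted mean of
$F_n(z;0)$ and $z_{n+1}/r$, and the weight of the latter strictly increases with $b$.
Since $F_n(z;a_n)=z_n$, the monotonicity follows. \hfill$\Box$

\medskip

If $\omega_n$ exists for all $n\in S$, let $x^{N,S}$ be the vector equal to $\omega$ on
$S$ with $x=H^N(x)$ off $S$. An equilibrium with pattern $(N,S)$ must have
$z=x^{N,S}$. We use the following converse to construct equilibria.

\begin{lemma}\label{lem:build}
There is an equilibrium with pattern $(N,S)$ if $x=x^{N,S}$ satisfies
\begin{enumerate}
\item[(i)] $F_n(x;1)<\omega_n<F_n(x;0)$ for $n\in S$;
\item[(ii)] $\sigma_n(x_n)\le T$ for $n<N$, $n\notin S$;
\item[(iii)] $\sigma_N(x_N)\ge T$.
\end{enumerate}
\end{lemma}
\noindent{\bf Proof:}
For $n\in S$, choose $a_n\in(0,1)$ with $F_n(x;a_n)=\omega_n$. Put $a_n=1$ at the other
levels below $N$. By Lemma~\ref{lem:odds}, the odds under this strategy are $x$.
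\hfill$\Box$

\medskip

Let $\tau_N$ be the odds at level $N$ under the pure threshold $N$. These numbers
locate all the equilibria.

\begin{lemma}\label{lem:range}
Let $r>1$. Consider an equilibrium with pattern $(N,S)$, and let
$m=\min(S\cup\{N\})$. Then $z\ge H^N(z)$ and $\sigma_m(\tau_m)\ge T$. If $N\ge1$, then
also $\sigma_{N-1}(\tau_N/r)<T$.
\end{lemma}
\noindent{\bf Proof:}
Lemma~\ref{lem:sign} gives $z\ge H^N(z)$, so $z_N\ge\tau_N$ by Lemma~\ref{lem:comp}.
If $N\ge1$, it follows that $z_{N-1}>z_N/r\ge\tau_N/r$. Next, $z_n=F_n(z;1)$ for $n<m$
and $z_m\le F_m(z;0)$. Lemma~\ref{lem:comp}, applied to $H^m$, gives $z_m\le\tau_m$. It
remains to use $\sigma_{N-1}(z_{N-1})\le T\le\sigma_m(z_m)$. \hfill$\Box$

\section{QO case: the largest number of equilibria}

\subsection{Upper bound and uniqueness}

\begin{proposition}\label{prop:upper}
Each pattern belongs to at most one equilibrium, and $1\le K\le2^{w+1}-1$. If $r<1$,
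then $K=1$.
\end{proposition}
\noindent{\bf Proof:}
For existence, consider the levels $0,\dots,\bar n_2$ with $a_{\bar n_2}=0$. Map
$(x,a)$ to the set of pairs $(x',a')$ such that $x'_n=F_n(x;a_n)$ and $a'_n$ maximizes
$b\,(T-\sigma_n(x_n))$ over $b\in[0,1]$. Kakutani's theorem gives a fixed point. Cut it
at the first zero of $a$. By Lemma~\ref{lem:odds}, the result is an equilibrium.

The pattern of an equilibrium determines $z=x^{N,S}$, and $z$ determines $a$ by
Lemma~\ref{lem:sign}. We have $\sigma_n<T$ for $n<\bar n_1$ and $\sigma_n>T$ for
$n\ge\bar n_2$. Hence $\bar n_1\le N\le\bar n_2$ and
$S\subseteq\{\bar n_1,\dots,N-1\}$, which leaves $\sum_{k=0}^w2^k$ patterns.

Let $r<1$, and take two equilibria $a,a'$ with $N\le N'$. By Lemma~\ref{lem:sign},
$z\le H^N(z)$ and $z'_N\ge F_N(z';0)$, the latter strictly if $N<N'$. On
$P=S'\cap\{0,\dots,N-1\}$ we have $z_n\le\omega_n=z'_n$. At the other levels below $N$
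we have $z'_n=F_n(z';1)$. Lemma~\ref{lem:comp} gives $z_n\le z'_n$ for $n\le N$. If
$N<N'$, then
$$
z'_N>F_N(z';0)\ge F_N(z;0)=z_N,
$$
so $\sigma_N(z'_N)>T$, which contradicts $a'_N>0$. Thus $N=N'$. By symmetry $z=z'$,
and hence $a=a'$. \hfill$\Box$

\subsection{Examples with an almost stopped server}
\label{sec:tight}

For $w=0$ the two bounds on $K$ coincide. We now show that for every $w\ge1$, all the
patterns counted above can occur in the same game.

\begin{proposition}\label{prop:tight}
Let $\lambda_1=\lambda_2=\lambda$, $\eta_1=\eta_2=1$ and $\mu_2=\mu$.
\begin{enumerate}
\item[(a)] Given an integer $w\ge1$, let $\mu=6w$, $\lambda=50w^2$ and
$T=(2w+1)/(6w)$. For all sufficiently small $\mu_1\ge0$, we have $\bar n_1=0$,
$\bar n_2=w$ and $K=2^{w+1}-1$.
\item[(b)] Given $\kappa\in(0,1)$, let $\mu$ be sufficiently large, $\lambda=\kappa\mu$
and $T=2$. For all sufficiently small $\mu_1\ge0$, we have
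$K\ge2^{\lfloor\kappa\mu/8\rfloor}-1$.
\end{enumerate}
\end{proposition}
\noindent{\bf Proof:}
First let $\mu_1=0$, so that $1/\rho_1=0$ and $\beta=0$. Equations \eqref{eq:s} and
\eqref{eq:F} become
\begin{equation}\label{eq:stopped}
\sigma_n(t)=\frac{2(n+1)}{\mu}+\alpha(t),\qquad
F_n(x;b)=\frac{1+\mu\,\alpha(x_{n-1})}{1+\lambda b},\qquad x_{-1}=0 .
\end{equation}
Lemmas~\ref{lem:odds}, \ref{lem:comp} and \ref{lem:build} hold with the same proofs. So
does the upper bound on $K$, because $F_n$ is strictly decreasing in $b$. As
$\mu_1\to0$, the vector $x^{N,S}$ stays in a compact set, and each of its limit points
solves the system for $\mu_1=0$. Hence it is continuous at $\mu_1=0$. It is therefore
enough to verify (i)--(iii) with strict inequalities for $\mu_1=0$.

(a) For $0\le n<w$ we have $\alpha(\omega_n)=(2w-2n-1)/(6w)$, so
$1/(6w)<\omega_n<1/2$. Also $s_2(w)>T$. This identifies $\bar n_1$ and $\bar n_2$. For
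every $x$ and $n<w$,
$$
F_n(x;1)<\frac{7w}{50w^2}<\frac1{6w}<\omega_n<1\le F_n(x;0).
$$
Thus (i)--(iii) hold strictly for every pattern with $N\le w$.

(b) Put $g_n=2-2(n+1)/\mu$, so that $\sigma_n(t)-T=\alpha(t)-g_n$. Let $I$ be the set of
levels with $1-\kappa/2\le g_n\le1-\kappa/4$. It is an interval with at least
$\lfloor\kappa\mu/8\rfloor$ elements. Let $l=\min I$, and take any pattern with
$S\cup\{N\}\subseteq I$. With $x=x^{N,S}$ and $\gamma_n=\alpha(x_n)$,
$$
\alpha(F_n(x;b))=\psi(\gamma_{n-1},b),\qquad
\psi(t,b):=\frac{t+1/\mu}{t+\kappa b+2/\mu}.
$$
The function $\psi$ increases in $t$. For large $\mu$, we have $\psi(g+2/\mu,1)<g$ for
all $g\in[1-\kappa/2,1-\kappa/4]$. Induction on $n<N$ now gives
$$
\psi(\gamma_{n-1},1)<g_{\max\{n,l\}},\qquad
\psi(\gamma_{n-1},1)\le\gamma_n\le g_{\max\{n,l\}} .
$$
This proves (ii) and the left half of (i), strictly. Next, put $\gamma=(1-\kappa)/2$.
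For large $\mu$ we have $\psi(t,1)\ge\min\{t+1/\mu,\gamma\}$, so
$\gamma_{n-1}\ge\min\{n/\mu,\gamma\}$ for $n\le N$. If $n\in S\cup\{N\}$, then
$n/\mu\ge1/2$, and therefore
$$
\psi(\gamma_{n-1},0)\ge1-\frac1{\gamma\mu}>1-\frac\kappa4\ge g_n .
$$
This proves (iii) and the right half of (i), strictly. \hfill$\Box$

\medskip

In (a), only $2w+1$ of the equilibria are threshold strategies. In (b), the arrival rate
is at most $2\kappa$ times the average service rate, and $w\le\mu$ for small $\mu_1$. So
the count is exponential in $w$ at any prescribed light load. Both parts include the
unreliable-server model of \cite{EconomouKanta2008}.

\section{QO case: fixed arrival and service rates}

The examples above need a large ratio $\mu_2/\mu_1$. In this section we fix positive
$\lambda_1,\lambda_2,\mu_1,\mu_2$ with $r>1$, and we vary only the reward and the
switching rates.

\subsection{The fast phase is underloaded}

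\begin{proposition}\label{prop:under}
If $\rho_2<\min\{1,\rho_1\}$, then $K$ is bounded uniformly in $\eta_1$, $\eta_2$
and $T$.
\end{proposition}
\noindent{\bf Proof:}
Fix $q$ with $\max\{1/r,\rho_2\}<q<1$, and define $B>0$ by $\rho_2(1+B)=qB$. From
$\Delta_n\le1/\eta_1$ and \eqref{eq:incr} we get $w\le1+\mu_2/\eta_1$. So by
Proposition~\ref{prop:upper} we may assume that $qB\theta_1\le q-1/r$.

We compute $\tau_N$ by level reduction, as in \cite{Gaver1984}. Let $X_0=\theta_1$,
$Y_0=\theta_2$, and
$$
Z_n=1+X_n+Y_n,\qquad X_{n+1}=\theta_1+\frac{X_n}{\rho_1Z_n},\qquad
Y_{n+1}=\theta_2+\frac{Y_n}{\rho_2Z_n}.
$$
Under the pure threshold $N$ we have $J_n=Y_nv_n-X_nu_n$ for $0\le n\le N$. For $n=0$
this is \eqref{eq:J2}. If it holds for some $n<N$, then \eqref{eq:J1} gives
$Z_nJ_n=Y_nv_{n+1}/\rho_2-X_nu_{n+1}/\rho_1$, and \eqref{eq:J2} gives it for $n+1$.
Since $J_N=0$, we obtain $\tau_N=Y_N/X_N$.

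Put $W_n=(X_n+B\theta_1)/Y_n$. Then $1/\tau_n\le W_n\le(1+B)/\tau_n$, and
\begin{align*}
W_{n+1}&\le\frac{\rho_2Z_n}{Y_n}\Bigl(\frac{X_n}{\rho_1Z_n}+(1+B)\theta_1\Bigr)\\
&=\frac{X_n/r+qB\theta_1(1+X_n)}{Y_n}+qB\theta_1\le qW_n+B\theta_1 .
\end{align*}

Let $l$ be the least level with $\sigma_l(\tau_l)\ge T$. By Lemma~\ref{lem:range}, every
equilibrium has $S\cup\{N\}\subseteq\{l,\dots,N\}$. Suppose that $N>l$. Then
$s_2(N-1)<T<s_1(l)$, so $\omega_l,\dots,\omega_{N-1}$ exist. Moreover,
$\omega_l\le\tau_l$ and $\tau_N<r\omega_{N-1}$. Using \eqref{eq:omega},
$\Delta_n\le1/\eta_1$ and $1/t=1/\alpha(t)-1$, we find
$$
\frac1{\omega_l}+\frac{(N-1-l)\eta_1}{\mu_2}\le\frac1{\omega_{N-1}}<\frac r{\tau_N}
\le\frac{r(1+B)q^{N-l}}{\omega_l}+\frac{rB\eta_1}{\lambda_1(1-q)} .
$$
Hence either $r(1+B)q^{N-l}>1$ or $N-1-l\le rB\mu_2/(\lambda_1(1-q))$. In both cases
$N-l$ is bounded. So is the number of possible patterns, and
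Proposition~\ref{prop:upper} completes the proof. \hfill$\Box$

\subsection{The fast phase is overloaded}

Now let $\rho_1>\rho_2>1$. As in \cite{AY2026}, we fix the ratio of the switching
rates, writing $\eta_2=\varepsilon\le1$ and $\eta_1=C\varepsilon$ with $C>0$. In this
subsection all constants, including those in $O(\cdot)$ and $\Theta(\cdot)$, depend only
on $\lambda_1,\lambda_2,\mu_1,\mu_2$ and $C$. The letter $c$ denotes a positive constant
that may change from line to line. Put
$$
\bar z=\frac{\lambda_1-\mu_1}{C(\lambda_2-\mu_2)},\qquad
\Omega=\Bigl[\frac{\bar z}{2r},\,2\bar z\Bigr].
$$

Under a high pure threshold, the queue stays near the top in both phases, and the odds
at the top are close to $\bar z$. An excursion of depth $k$ occurs at a rate of about
$\rho_2^{-k}$, which has to be compared with the switching rate $\varepsilon$. The next
lemma shows that this ratio governs the effect of randomizing $k$ levels below the top.

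\begin{lemma}\label{lem:top}
Let $-1\le m<N$ and $k=N-m$. Let $x$ be a positive vector with $x_n=H^N_n(x)$ for
$m<n\le N$.
\begin{enumerate}
\item[(a)] The difference $\alpha(x_N)-\alpha(\bar z)$ is $O(\varepsilon+k\rho_2^{-k})$
if $m=-1$, and $O(\varepsilon+\rho_2^{-k}/\varepsilon)$ if $m\ge0$.
\item[(b)] If $N\ge1$, then $\alpha(x_{N-1})=\beta(x_N)+O(\varepsilon)$.
\item[(c)] If $m\ge0$, $x_m\in\Omega$, $x_{m+1}\le x_m$ and $x_N\le2r\bar z$, then
$$
\alpha(x_N)\ge\alpha(\bar z)+c\,\rho_2^{-k}/\varepsilon-O(\varepsilon).
$$
\end{enumerate}
\end{lemma}
\noindent{\bf Proof:}
Use the truncated chain on $\{m+1,\dots,N\}$, rescaled so that $u_N+v_N=1$. Then
$u_N=\alpha(x_N)$. By \eqref{eq:cross}, \eqref{eq:J} and \eqref{eq:J2}, for $m<n\le N$,
\begin{equation}\label{eq:decay}
u_n+v_n\le\rho_2^{\,n-N},\qquad |J_m|\le f_m\le\rho_2^{-k},\qquad
J_n=J_m+O(\varepsilon\rho_2^{\,n-N}).
\end{equation}
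Let $\hat u$ and $\hat v$ be the sums of $u_n$ and $v_n$ over $m<n\le N$, and put
$\zeta=\varepsilon+k\rho_2^{-k}$. Summing \eqref{eq:J1} over $m<n<N$ and using
\eqref{eq:decay}, we get
$$
(1-1/\rho_1)\,\hat u=u_N+O(\zeta),\qquad (1-1/\rho_2)\,\hat v=v_N+O(\zeta).
$$
Summing \eqref{eq:J2} gives $J_m=\theta_1\hat u-\theta_2\hat v$. Therefore
\begin{equation}\label{eq:key}
\frac{J_m}{\varepsilon}
=\frac{Cu_N}{\lambda_1-\mu_1}-\frac{v_N}{\lambda_2-\mu_2}+O(\zeta)
=g\,\bigl(\alpha(x_N)-\alpha(\bar z)\bigr)+O(\zeta),
\end{equation}
where $g=C/(\lambda_1-\mu_1)+1/(\lambda_2-\mu_2)$. For any $\gamma>0$ we have
$k\le\gamma/\varepsilon+\varepsilon k^2/\gamma$, so
\begin{equation}\label{eq:absorb}
k\rho_2^{-k}\le\gamma\rho_2^{-k}/\varepsilon+O(\varepsilon/\gamma).
\end{equation}
Part (a) follows from \eqref{eq:decay}--\eqref{eq:absorb} and $J_{-1}=0$. Part (b)
follows from \eqref{eq:J}, because $J_{N-1}=O(\varepsilon)$ by \eqref{eq:J2} and
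$f_{N-1}\ge1/\rho_1$.

In (c), the hypotheses give $J_m\ge(\alpha(x_m)-\beta(x_m))f_m\ge cf_m$ and $v_N\ge c$.
Iterating $v_{n+1}=\rho_2(v_n+J_n)$, and using $v_{m+1}\le\rho_2f_m$ and
\eqref{eq:decay}, we obtain
$$
v_N=\rho_2^{k-1}v_{m+1}+\sum_{m<n<N}\rho_2^{N-n}J_n=O(\rho_2^kf_m+k\varepsilon).
$$
Hence $J_m/\varepsilon\ge c\rho_2^{-k}/\varepsilon-O(k\rho_2^{-k})$. Insert this in
\eqref{eq:key} and apply \eqref{eq:absorb} with a small constant $\gamma$.
\hfill$\Box$

\medskip

Define $\Lambda=\min\{T,1/\varepsilon\}$ and
\begin{gather*}
n_-=\min\{n:\sigma_n(\bar z)>T\},\qquad n_+=\min\{n:\sigma_n(\bar z/r)>T\},\\
M=n_+-n_-,\qquad d=M-\log_{\rho_2}(M/\varepsilon).
\end{gather*}
These quantities are explicit by \eqref{eq:s}.

\begin{proposition}\label{prop:over}
Let $\rho_1>\rho_2>1$. There are positive constants $\Lambda_0,c_1,c_2$ such that the
following holds for $\Lambda\ge\Lambda_0$. We have $M=\Theta(\Lambda)$, there are
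$\Theta(M)$ threshold equilibria, and the number $K'$ of non-threshold equilibria
satisfies
$$
c_12^d-1\le K'\le c_22^d .
$$
In particular, $K=\Theta(M+2^d)$.
\end{proposition}
\noindent{\bf Proof:}
\emph{Step 1: the relevant levels.}
Both $n_-$ and $n_+$ lie in $[\bar n_1,\bar n_2]$. By \eqref{eq:incr}, a level $n$
within a constant distance of this interval is $\Theta(T)$. Since
$1-\delta=\Theta(\varepsilon)$, equation \eqref{eq:s} gives $\Delta_n=\Theta(\Lambda)$
at such levels. Both $\sigma_{n_-}(\bar z)$ and $\sigma_{n_+}(\bar z/r)$ equal $T+O(1)$,
while $\sigma_{n_-}(\bar z)-\sigma_{n_-}(\bar z/r)=\Theta(\Lambda)$. Hence
$M=\Theta(\Lambda)$ by \eqref{eq:incr}.

We use repeatedly that $\beta(t)$, as a function of $\alpha(t)$, has derivative in
$[1/r,r]$. For $\bar n_1\le n\le\bar n_2$, Lemma~\ref{lem:top}(a) gives
$\alpha(\tau_n)=\alpha(\bar z)+O(1/\Lambda)$. Thus
\begin{equation}\label{eq:tau}
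\sigma_n(\tau_n)=\sigma_n(\bar z)+O(1),\qquad
\sigma_{n-1}(\tau_n/r)=\sigma_{n-1}(\bar z/r)+O(1).
\end{equation}
By Lemma~\ref{lem:range} and \eqref{eq:incr}, there is an integer constant $j_0\ge0$
such that every equilibrium has
$$
S\cup\{N\}\subseteq\mathcal W:=\{n_--j_0,\dots,n_++j_0\}.
$$
For $n\in\mathcal W$ we have $\sigma_n(\bar z/r)-O(1)\le T\le\sigma_n(\bar z)+O(1)$. So,
for large $\Lambda$, $\omega_n$ exists and lies in $\Omega$.

\smallskip
\emph{Step 2: upper bounds.}
Only $O(M)$ threshold patterns fit in $\mathcal W$. Now take an equilibrium and a level
$m\in S$ with $k=N-m\ge2$. Let $x=x^{N,\{m\}}$. By Lemmas~\ref{lem:comp} and
\ref{lem:range}, $x\le z$. Together with Lemma~\ref{lem:sign}, this gives
$$
x_{m+1}\le z_{m+1}\le\omega_{m+1}<\omega_m=x_m,\qquad
x_N\le z_N<rz_{N-1}\le r\omega_{N-1}\le2r\bar z .
$$
Hence Lemma~\ref{lem:top}(c) applies, and since $\varepsilon\Delta_{N-1}=O(1)$,
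$$
T>\sigma_{N-1}(x_N/r)\ge\sigma_{N-1}(\bar z/r)+cM\rho_2^{-k}/\varepsilon-O(1).
$$
Write $N=n_++j_0-j$ with $j\ge0$. By \eqref{eq:incr},
$T-\sigma_{N-1}(\bar z/r)\le(j+1)/\mu_1$. Therefore
$$
k\ge\log_{\rho_2}(M/\varepsilon)-\log_{\rho_2}(j+1)-O(1).
$$
So in a non-threshold equilibrium with this $N$, the nonempty set $S\setminus\{N-1\}$
lies in a fixed interval of at most $d-j+\log_{\rho_2}(j+1)+O(1)$ levels. By
Proposition~\ref{prop:upper},
$$
K'\le\sum_{j\ge0}2^{\,d-j+\log_{\rho_2}(j+1)+O(1)}=O(2^d).
$$

\smallskip
\emph{Step 3: lower bounds.}
Let $k_0=\lceil\log_{\rho_2}(M/\varepsilon)\rceil\ge2$ and $l=n_-+j_1$, where the
integer constant $j_1\ge0$ is chosen below. We show that every pattern with
\begin{equation}\label{eq:patterns}
l<N\le n_+-j_1,\qquad S\subseteq\{l,\dots,N-k_0\}
\end{equation}
belongs to an equilibrium. Let $x=x^{N,S}$. Apply Lemma~\ref{lem:top}(a,b) with
$m=\max S$, or with $m=-1$ if $S$ is empty. We get
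$$
\sigma_N(x_N)=\sigma_N(\bar z)+O(1),\qquad
\sigma_{N-1}(x_{N-1})=\sigma_{N-1}(\bar z/r)+O(1),
$$
with constants that do not depend on $j_1$. By \eqref{eq:incr} and \eqref{eq:tau}, we
can fix $j_1$ so large that
\begin{equation}\label{eq:margin}
x_N>\omega_N,\qquad x_{N-1}<\omega_{N-1},\qquad \tau_n>\omega_n\quad(l\le n\le N).
\end{equation}
The first inequality gives condition (iii) of Lemma~\ref{lem:build}.

Put $y_n=\omega_{\max\{n,l\}}$ for $n<N$, and $y_N=x_N$. We claim that
\begin{equation}\label{eq:super}
F_n(y;1)<y_n,\qquad 0\le n\le N-2 .
\end{equation}
Write $t=y_n\in\Omega$. By \eqref{eq:omega}, the neighbouring coordinates of $y$ equal
$t+O(1/\Lambda)$. Also $\theta_i=O(1/\Lambda)$. Thus $t$ times the denominator of
$F_n(y;1)$, minus its numerator, equals
$$
t(r-1)\Bigl(\frac1{r+t}-\frac1{\rho_1(1+t)}\Bigr)+O(1/\Lambda),
$$
where the second fraction is absent for $n=0$. Since $\rho_1>r>1$, the main term is
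positive and bounded away from zero on $\Omega$. This proves \eqref{eq:super} for large
$\Lambda$.

Lemma~\ref{lem:comp} with $P=S\cup\{N-1,N\}$ now gives $x\le y$, and (ii) follows. For
$n\in S$ we obtain $F_n(x;1)\le F_n(y;1)<\omega_n$, which is the left half of (i). In
particular, $x_n\ge F_n(x;1)$ for all $n<N$. Suppose that $x_n\ge F_n(x;0)$ for some
$n\in S$. Then $(x_0,\dots,x_n)\ge H^n(x)$, and Lemma~\ref{lem:comp} gives
$\omega_n=x_n\ge\tau_n$, contrary to \eqref{eq:margin}. So (i) holds, and
Lemma~\ref{lem:build} applies.

Taking $S$ empty in \eqref{eq:patterns} gives $M-2j_1$ threshold equilibria. Taking
$N=n_+-j_1$ and $S$ nonempty gives $K'\ge2^{M-2j_1-k_0+1}-1\ge c_12^d-1$.
\hfill$\Box$

\medskip

We can now say how slow the transitions must be for threshold structure to hold. Let
$$
\nu(t)=\Bigl(\frac{\alpha(t)}{\mu_1}+\frac{1-\alpha(t)}{\mu_2}\Bigr)^{-1},\qquad
h=\nu(\bar z/r)-\nu(\bar z)>0 .
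$$

\begin{corollary}\label{cor:scale}
Let $\rho_1>\rho_2>1$. There are positive constants $c_3,c_4$ such that the following
holds when $\Lambda$ is sufficiently large.
\begin{enumerate}
\item[(a)] If $\varepsilon\le c_3T\rho_2^{-hT}$, every equilibrium is a threshold
strategy.
\item[(b)] If $\varepsilon\ge c_4T\rho_2^{-hT}$, there is a non-threshold equilibrium.
\item[(c)] If $\varepsilon\le T^{-2}$, then
$K=\Theta\bigl(T+2^{hT}(\varepsilon/T)^{\log_{\rho_2}2}\bigr)$.
\end{enumerate}
\end{corollary}
\noindent{\bf Proof:}
We have $s_i(0)=1/\mu_i+O(\varepsilon)$, and $Q^k$ differs from the identity matrix by
$O(k\varepsilon)$. So \eqref{eq:s} gives $s_i(n)=(n+1)/\mu_i+O(\varepsilon(n+1)^2)$. If
$\varepsilon\le T^{-2}$, it follows that $n_-=\nu(\bar z)T+O(1)$ and
$n_+=\nu(\bar z/r)T+O(1)$. Thus
$$
d=hT-\log_{\rho_2}(T/\varepsilon)+O(1),
$$
and Proposition~\ref{prop:over} gives all three claims in this range. If
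$\varepsilon>T^{-2}$, only (b) needs proof. Here $\Lambda\ge\varepsilon^{-1/2}$, so
$d=M-O(\log\Lambda)$, which tends to infinity with $\Lambda$. \hfill$\Box$

\subsection{The fast phase is critically loaded}

In the remaining case $\rho_1>\rho_2=1$ we prove only that $K$ is unbounded. This is
enough to complete the following classification.

\begin{corollary}\label{cor:bounded}
Fix positive arrival and service rates with $\mu_1<\mu_2$ and $\rho_1\ne\rho_2$. Then
$K$ is unbounded as a function of $\eta_1,\eta_2,T$ if and only if
$\rho_1>\rho_2\ge1$.
\end{corollary}
\noindent{\bf Proof:}
By Propositions~\ref{prop:upper}, \ref{prop:under} and \ref{prop:over}, we may assume
that $\rho_1>\rho_2=1$. Put $\eta_1=T\eta_2$ and let $\eta_2\to0$. Under the pure
threshold $N$, the law of the level given phase $i$ tends to that of an M/M/1/$N$ queue
with intensity $\rho_i$ (see \cite[Section 3.2]{AY2026}). In the limit,
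$$
\sigma_n(t)=\frac{n+1}{\nu(t)},\qquad
z_n=\frac{\lambda_1(N+1)(\rho_1-1)\rho_1^n}{\lambda_2T(\rho_1^{N+1}-1)},
$$
so $\sigma_n(z_n)$ increases with $n$. Now let $T\to\infty$ with $N/T\to\xi>0$, and put
$\chi=(\lambda_1-\mu_1)/\lambda_2$. Then
$$
\frac{\sigma_N(z_N)}T\to\frac{\xi}{\nu(\chi\xi)},\qquad
\frac{\sigma_{N-1}(z_{N-1})}T\to\frac{\xi}{\nu(\chi\xi/\rho_1)}.
$$
Both limits are continuous in $\xi$. The first increases strictly from $0$ to $\infty$
and exceeds the second. Hence on some interval of $\xi$ the first is above $1$ and the
second is below $1$. So for large $T$, a number of pure thresholds proportional to $T$
satisfy the equilibrium inequalities strictly in the limit. They remain equilibria for
small $\eta_2>0$. \hfill$\Box$

\section{Numerical examples}

First take $\lambda_1=\lambda_2=64$, $\mu_1=0$, $\mu_2=12$, $\eta_1=\eta_2=1$ and
$T=5/12$. Then $\omega_0=1/3$, $\omega_1=1/11$ and $s_2(2)=1/2>T$, so $w=2$. Formula
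\eqref{eq:stopped} gives the seven equilibria in Table~\ref{tab:seven}. This is the
maximum allowed by Proposition~\ref{prop:upper}. In the last two, customers are more
likely to join behind one customer than to enter an empty system.

\begin{table}[ht]
\centering
\caption{All equilibria of the first example.}\label{tab:seven}
\setlength{\tabcolsep}{10pt}
\begin{tabular}{lccc}
\hline
strategy $a$ & $z_0$ & $z_1$ & threshold\\
\hline
$(0)$ & $1$ & -- & yes\\
$(1,\,0)$ & $1/65$ & $13/11$ & yes\\
$(1/32,\,0)$ & $1/3$ & $4$ & yes\\
$(1,\,1,\,0)$ & $1/65$ & $1/55$ & yes\\
$(1,\,3/16,\,0)$ & $1/65$ & $1/11$ & yes\\
$(1/32,\,1,\,0)$ & $1/3$ & $4/65$ & no\\
$(1/32,\,43/64,\,0)$ & $1/3$ & $1/11$ & no\\
\hline
\end{tabular}
\end{table}

Next take $\lambda_1=\lambda_2=8$, $\mu_1=1$, $\mu_2=4$ and $C=7/8$. Then $\rho_2=2$,
$r=4$, $\bar z=2$ and $h=2-4/3=2/3$. By Corollary~\ref{cor:scale}, for large $T$ and
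$\varepsilon\le T^{-2}$,
$$
K=\Theta\bigl(T+\varepsilon\,2^{2T/3}/T\bigr).
$$
For $\varepsilon=2^{-T/3}$, a phase lasts exponentially longer than a customer's stay.
There are still $\Theta(2^{T/3}/T)$ equilibria, of which only $\Theta(T)$ are threshold
strategies.

\section{Conclusion}

We counted the equilibria of the QO game when the phases differ in service rate and in
traffic intensity. The maximum is $2^{w+1}-1$, and it is reached under the condition
that gives threshold structure in the limit of slow transitions. Under that condition,
the load of the fast phase decides whether the count stays bounded at fixed arrival and
service rates. If that phase is overloaded and the ratio of the switching rates is
fixed, threshold structure is lost at rates of order $T\rho_2^{-hT}$ as $T\to\infty$.

We have not determined the growth rate of $K$ when $\rho_2=1$. Also, we counted Nash
equilibria and make no claim about their stability. It would be interesting to know
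which of them can be reached by a natural learning process.

\end{document}
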